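\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\T}{\mathcal{T}^d}
\newcommand{\gt}{\gamma_{\mathrm{tail}}}

\title{Switching to Risk-Neutrality: A Short Proof of the Performance Bound
for Risk-Sensitive Reinforcement Learning with General Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-sensitive agent facing an infinite horizon can plan for finitely many
steps and act risk-neutrally afterwards. Moghimi, Coache and Ku showed that,
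for the entropic risk measure under general discounting, the resulting loss is
at most quadratic in the remaining discount mass. However, the existing proof
introduces an error at the switching time and then carries it back to time zero
through auxiliary value functions. We give a short, self-contained proof in
which no error is propagated. On the range of the tail return, the exponential
differs from its chord by a small factor, and for the chord the risk-neutral
policy is exactly optimal. This observation yields the full theorem with the
same constant. It also identifies the exact worst-case loss and applies to
other concave utilities.
\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL), an optimal policy generally
depends on time, even under exponential discounting. Over an infinite horizon,
there is also no last step from which to start backward induction. A natural
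remedy is to fix a planning horizon $T$, commit to a risk-neutral optimal policy
from time $T$ onward, and optimize the earlier decisions for the true objective.

\citet{Moghimi2026} analyze this scheme in stock-augmented distributional RL
with a general discount function $d_t$. Their Theorem~6.2 states that, for the
entropic risk measure with coefficient $\beta$ and rewards of range $\Delta_R$,
the scheme loses at most
\[
\frac{\beta\Delta_R^2D_T^2}{8},
\qquad\text{where } D_T\doteq\sum_{k\ge T}d_k .
\]
It builds on a bound of \citet{Hau2022,Hau2023} for exponential discounting.
Both proofs compare the entropic value with the mean at time $T$ and propagate
the difference through the Bellman recursion. In \citet{Moghimi2026}, this takes
a shifted family of return distributions, one backward induction showing that
the family gives a lower bound, an argument that shifting preserves greedy
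policies, and a second backward induction comparing the family with the optimum.
Appendix~\ref{app:related} discusses further related work.

This raises a question: does the error need to enter the recursion at all? We
show that it does not. An agent with an affine utility loses nothing by
switching to the risk-neutral policy. It therefore suffices to replace the
exponential, on the range of the tail return, by its chord.

\textbf{Contributions.}
First, we give a short proof of the performance bound at full strength
(Theorem~\ref{thm:main}). It consists of one chain of inequalities, together
with an exact property of greedy policies (Lemma~\ref{lem:forecast}) and a
calculus inequality (Lemma~\ref{lem:chord}). Both lemmas rest on classical
ideas, and each is proved here in a few lines.

Second, Lemma~\ref{lem:forecast} contains the other theorem of
\citet{Moghimi2026}, on finite-horizon optimality, as a special case
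(Section~\ref{sec:finite}). The original proof of that theorem is already short,
so our simplification concerns the infinite horizon.

Finally, small changes to the chain give the exact worst-case loss, the same
bound for the initialization of \citet{Hau2023}, and a bound for concave
utilities such as Mean-CVaR (Section~\ref{sec:variations}). The main proof does
not use these additions.

\section{Motivating Example}\label{sec:example}

Consider an agent who receives fixed rewards for $T$ steps and then picks one of
two contracts. The safe contract pays $R_{\min}+p\Delta_R$ at every remaining
step, where $p\in[0,1]$ and $\Delta_R\doteq R_{\max}-R_{\min}$. The risky
contract tosses a single coin. With probability $p$ it pays $R_{\max}$ at every
remaining step, and otherwise it pays $R_{\min}$ at every remaining step.

The contracts have equal means, so a risk-neutral optimal policy may pick the
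risky one. An agent who values an outcome $X$ at
$-\beta^{-1}\log\E[e^{-\beta X}]$ then loses exactly
\begin{equation}\label{eq:example}
\frac1\beta\log\frac{1-p+pe^{-h}}{e^{-hp}},
\qquad\text{where } h\doteq\beta\Delta_RD_T .
\end{equation}
The denominator is the curve $u\mapsto e^{-hu}$ at $u=p$, and the numerator is
its chord over $[0,1]$ at the same point. We will see that the largest ratio of
chord to curve bounds the loss in every environment.

\section{Stock-Augmented Backward Induction}\label{sec:setting}

We work in the framework of \citet{Pires2025}, as extended to general
discounting by \citet{Moghimi2026}.

\textbf{Markov decision processes.}
Given a state $S_t$ and an action $A_t$, a fixed kernel draws the next state and
reward $(S_{t+1},R_{t+1})$ jointly. The state and action spaces need not be
finite, and all kernels and decision rules are measurable. The discount function
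is positive and non-increasing, with $d_0=1$ and one-step factor
$\hat d_t\doteq d_{t+1}/d_t$. The \emph{stock} evolves by
\begin{equation}\label{eq:stock}
C_{t+1}\doteq\frac{C_t+R_{t+1}}{\hat d_t},
\qquad\text{so that}\qquad
d_tC_t=C_0+\sum_{k<t}d_kR_{k+1}.
\end{equation}
A policy $\pi$ is a sequence of possibly randomized decision rules $\pi_t$, each
depending on the augmented state $(S_t,C_t)$.

\textbf{Objectives.}
An objective is a real-valued functional $K$ of a probability law. We write
$\df(X)$ for the law of $X$, and $K^\pi(X)$ for $K\df(X)$ when the process
follows $\pi$ from a given starting point. The objective is \emph{indifferent to
mixtures} if, whenever $K\nu_x\le K\nu'_x$ for all augmented states $x$, we have
$K\int\nu_x\,\mu(dx)\le K\int\nu'_x\,\mu(dx)$ for every probability law $\mu$.
Expected utilities have this property by linearity. So does the entropic risk
measure
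\[
K\df(X)=-\beta^{-1}\log\E[e^{-\beta X}],\qquad\beta>0,
\]
which is a strictly increasing function of an expected utility.

\textbf{Backward induction.}
A return distribution function $\eta_t$ assigns a law to each augmented state.
Its objective value at time $t$, and the Bellman operator of a rule $\pi_t$, are
\begin{align*}
(F_K\eta_t)(s,c)&\doteq K\df\big(d_t(c+G)\big)/d_t,
 & G&\sim\eta_t(s,c),\\
(\T_{\pi_t}\eta_{t+1})(s,c)&\doteq\df\big(R_{t+1}+\hat d_tG'\big),
 & G'&\sim\eta_{t+1}(S_{t+1},C_{t+1}),
\end{align*}
where the second line takes one step of $\pi_t$ from $(S_t,C_t)=(s,c)$. Starting
from a terminal function $\eta_T$, backward induction produces functions
$\eta_t$ and greedy rules $\hat\pi_t$ that satisfy, at every augmented state,
\begin{equation}\label{eq:greedy}
F_K\eta_t=F_K\T_{\hat\pi_t}\eta_{t+1}=\sup_{\pi_t}F_K\T_{\pi_t}\eta_{t+1},
\qquad t<T .
\end{equation}
Our results apply to any output of this procedure, however ties are broken.

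\section{Greedy Policies in Finite Horizon}\label{sec:finite}

At time $t\le T$, the function $\eta_t$ provides a \emph{forecast} of the total
outcome,
\[
Z_t\doteq d_t(C_t+\hat G_t),
\]
where $\hat G_t$ is a fresh draw from $\eta_t(S_t,C_t)$. Forecasts are defined
whichever policy is actually followed. Equation~\eqref{eq:greedy} says that no
decision improves the value of the forecast and that a greedy decision preserves
it. Lemma~\ref{lem:forecast} records the consequence (proof in
Appendix~\ref{app:finite}).

\begin{lemma}[Greedy Policies Maximize the Final Forecast]\label{lem:forecast}
Let $K$ be indifferent to mixtures, and let \eqref{eq:greedy} hold with an
arbitrary terminal function $\eta_T$. If the process starts from $(s,c)$ at time
$t\le T$, then every policy $\pi$ satisfies
\[
K^\pi(Z_T)\le d_t(F_K\eta_t)(s,c)=K^{\hat\pi}(Z_T).
\]
\end{lemma}

When $\eta_T=\delta_0$, the final forecast is the realized outcome of the
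$T$-step problem. This case is Theorem~4.2 of \citet{Moghimi2026}. Rewards may
be vector-valued or unbounded here, as long as $K$ is defined on the laws
involved.

\begin{theorem}[Finite-Horizon Optimality]\label{thm:finite}
Let $K$ be indifferent to mixtures, and let \eqref{eq:greedy} hold with
$\eta_T=\delta_0$. Write $\eta^\pi_t(s,c)$ for the law of
$d_t^{-1}\sum_{k=t}^{T-1}d_kR_{k+1}$ under $\pi$ from $(S_t,C_t)=(s,c)$. Then
$F_K\eta^\pi_t\le F_K\eta_t=F_K\eta^{\hat\pi}_t$ for every $\pi$ and every
$t\le T$.
\end{theorem}

\section{Switching in Infinite Horizon}\label{sec:infinite}

\subsection{The Approximation Scheme}

We now adopt the hypotheses of \citet[Theorem~6.2]{Moghimi2026}, writing $T$ for
their $T'$. Rewards lie in $[R_{\min},R_{\max}]$, and the discount function is
truncated so that $\hat d_t=\gt<1$ for all $t\ge T$. The tail return and the
total outcome are
\[
G_T\doteq\sum_{k\ge0}\gt^{\,k}R_{T+k+1},
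\qquad
Z\doteq C_0+\sum_{k\ge0}d_kR_{k+1}=d_T(C_T+G_T).
\]
Let $\E^\pi_x$ denote expectation when $\pi$ is run from $(S_T,C_T)=x$.
Algorithm~1 of \citet{Moghimi2026} has three steps.
\begin{enumerate}
\item Take a risk-neutral optimal policy $\rho$ for the discount factor $\gt$.
Optimality means that $\E^\rho_x[G_T]\ge\E^\pi_x[G_T]$ for all $\pi$ and $x$.
\item Let $\eta_T(x)$ be the law of $G_T$ under $\rho$ from $x$, and run the
backward induction \eqref{eq:greedy}.
\item Return the policy $\hat\pi$ that uses $\hat\pi_t$ at times $t<T$ and
$\rho$ afterwards.
\end{enumerate}
In particular, $Z_T$ and $Z$ have the same law under $\hat\pi$.

\subsection{The Performance Bound}

The only estimate we need compares the exponential with its chord. It is the
calculus step in the proof of Hoeffding's lemma \citep{Hoeffding1963}, and it
involves no probability (proof in Appendix~\ref{app:chord}).

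\begin{lemma}[Chord Inequality]\label{lem:chord}
Let $h\ge0$ and $\ell(u)\doteq1-u+ue^{-h}$. Then
$e^{-hu}\le\ell(u)\le e^{h^2/8}e^{-hu}$ for all $u\in[0,1]$.
\end{lemma}

Once the tail return is rescaled to $[0,1]$, the policy $\rho$ minimizes the
expectation of $\ell$, because $\ell$ is affine and non-increasing. Hence
replacing the tail of any policy by $\rho$ multiplies $\E[e^{-\beta Z}]$ by at
most $e^{h^2/8}$, where $h=\beta\Delta_RD_T$. By Lemma~\ref{lem:forecast},
$\hat\pi$ is the best policy with that tail. This is the whole argument, and
Appendix~\ref{app:main} writes it out.

\begin{theorem}[Performance Bound; \citealp{Moghimi2026}]\label{thm:main}
Let $K$ be the entropic risk measure with coefficient $\beta>0$, and let
$\hat\pi$ be returned by the scheme above. Write
$V^\pi(s,c)\doteq K^\pi(Z)-c$ for the certainty-equivalent value of $\pi$ from
$(S_0,C_0)=(s,c)$, and $V^*\doteq\sup_\pi V^\pi$. Then
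\[
\|V^*-V^{\hat\pi}\|_\infty\le\frac{\beta\Delta_R^2D_T^2}{8}.
\]
\end{theorem}

\begin{remark}[On What the Proof Avoids]
The proof compares $\hat\pi$ directly with an arbitrary policy. It needs neither
an optimal infinite-horizon policy nor a Bellman equation for $V^*$. The shifted
distributions, their invariance argument and the two inductions of the original
proof have no counterpart here. Time steps are examined only in
Lemma~\ref{lem:forecast}, which has no error term and takes the place of the
monotonicity lemma that the original proof also uses.
\end{remark}

\subsection{Variations of the Argument}\label{sec:variations}

The following three statements are proved in Appendix~\ref{app:variations}.
First, using the exact ratio of chord to curve shows that the example of
Section~\ref{sec:example} is the worst case.

\begin{proposition}[Exact Worst-Case Loss]\label{prop:sharp}
Suppose that $h\doteq\beta\Delta_RD_T>0$. The bound in Theorem~\ref{thm:main}
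can be lowered to $\Phi(h)/\beta$, where
\[
\Phi(h)\doteq\log\frac{1-e^{-h}}{h}+\frac{h}{1-e^{-h}}-1 .
\]
For each admissible $\beta$, $d$, $T$ and reward interval, equality holds for
some finite Markov decision process and some choice of $\rho$. Since
$\Phi(h)\sim h^2/8$ as $h\to0$, the constant $1/8$ is optimal.
\end{proposition}

Second, the scheme can be initialized with the mean of the tail return instead
of its law. This is the choice of \citet{Hau2022,Hau2023}. It is also the
terminal value named in Step~2 of the proof of \citet{Moghimi2026}, although
their algorithm specifies the full law. The two choices may produce different
policies, but they have the same guarantee.

\begin{proposition}[Initialization by the Mean]\label{prop:mean}
Theorem~\ref{thm:main} remains true if the scheme takes $\eta_T(x)$ to be the
point mass at $\E^\rho_x[G_T]$.
\end{proposition}

Third, \citet{Moghimi2026} point out that their proof does not cover Mean-CVaR,
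because shifting an error through the recursion requires a
translation-equivariant certainty equivalent. The chord argument has no such
requirement.

\begin{proposition}[Concave Utilities]\label{prop:concave}
Let $f:\reals\to\reals$ be concave and non-decreasing, and run the scheme with
$K\df(X)=\E[f(X)]$. Put $w\doteq\Delta_RD_T$. For every policy $\pi$ and every
initial augmented state,
\[
\E^\pi[f(Z)]-\E^{\hat\pi}[f(Z)]\le\omega\doteq
\sup_{b\in\reals,\;u\in[0,1]}\big\{f(b+wu)-(1-u)f(b)-uf(b+w)\big\}.
\]
For the Mean-CVaR utility $f(z)=\kappa z+(1-\kappa)\tau^{-1}\min(z,0)$, with
$\kappa\in[0,1]$ and $\tau\in(0,1]$, we have
$\omega=(1-\kappa)\Delta_RD_T/(4\tau)$.
\end{proposition}

The Mean-CVaR bound is linear in $D_T$ because of the kink in $f$. Being uniform
in the initial stock, it is preserved by the outer maximization over that stock.

\section{Conclusion}

We proved the performance bound of \citet{Moghimi2026} by approximating the
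utility instead of the value functions. Dynamic programming then enters only
through an exact statement, and the entire loss is the gap between a curve and
its chord. Like the original theorem, our analysis assumes exact backward
induction and an exactly optimal risk-neutral tail. Combining it with the errors
of learned return distributions is a natural next step.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Stationary Tails.}
For exponential utility and exponential discounting on finite spaces, the study
of optimal policies that eventually become stationary goes back to
\citet{Jaquette1976}; see \citet{Bauerle2026} for a recent treatment.
\citet{Kumar2019} and \citet{Zhang2026} use policies with stationary tails as
approximations. The quadratic bound for a risk-neutral tail is due to
\citet{Hau2022,Hau2023} under exponential discounting and to
\citet{Moghimi2026} under general discounting. These last works are the closest
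to ours.

\paragraph{State Augmentation and Verification.}
\citet{Bauerle2014} optimize general utilities by adding the accumulated payoff
to the state. Indifference to mixtures, and its use in comparing Bellman
updates, come from \citet{Pires2025} and were adapted to general discounting by
\citet{Moghimi2026}. Lemma~\ref{lem:forecast} applies that mixture step along a
trajectory. It is a version of the standard verification argument of dynamic
programming \citep[see, e.g.,][]{Puterman1994}, in the form often called the
martingale optimality principle.

\paragraph{Chords of the Exponential.}
Lemma~\ref{lem:chord} and its proof are due to \citet{Hoeffding1963}. The number
$e^{\Phi(h)}$ is the ratio of \citet{Specht1960} evaluated at $e^h$, the sharp
constant in the reverse arithmetic--geometric mean inequality. Our contribution
is to use the chord as a substitute objective, one that the risk-neutral policy
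optimizes exactly.

\section{Proofs for the Finite Horizon}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $t\le k<T$. By \eqref{eq:stock},
$Z_{k+1}=d_k(C_k+R_{k+1}+\hat d_k\hat G_{k+1})$. Given $(S_k,C_k)=x$, the laws of
$Z_{k+1}$ and $Z_k$ under $\pi$ therefore have $K$-values
\[
d_k(F_K\T_{\pi_k}\eta_{k+1})(x)
\qquad\text{and}\qquad
d_k(F_K\eta_k)(x).
\]
By \eqref{eq:greedy}, the first is at most the second, with equality if
$\pi=\hat\pi$. Mixing over $x$ gives $K^\pi(Z_{k+1})\le K^\pi(Z_k)$. For
$\hat\pi$ this is an equality, since indifference to mixtures then applies in
both directions. The claim follows because $K^\pi(Z_t)=d_t(F_K\eta_t)(s,c)$ for
every $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Starting from $(s,c)$ at time $t$, we have
$Z_T=d_TC_T=d_tc+\sum_{k=t}^{T-1}d_kR_{k+1}$. Hence
$K^\pi(Z_T)=d_t(F_K\eta^\pi_t)(s,c)$, and Lemma~\ref{lem:forecast} is the
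assertion multiplied by $d_t$.
\end{proof}

\section{Proofs for the Infinite Horizon}\label{app:infinite}

\subsection{Chord Inequality}\label{app:chord}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
Fix $u$ and let $\varphi_u(h)\doteq hu+\log(1-u+ue^{-h})$, the logarithm of the
ratio of chord to curve. With $q\doteq ue^{-h}/(1-u+ue^{-h})\in[0,1]$, we have
$\varphi_u'=u-q$ and $\varphi_u''=q(1-q)\in[0,1/4]$. Since
$\varphi_u(0)=\varphi_u'(0)=0$, integrating twice gives
$0\le\varphi_u(h)\le h^2/8$.
\end{proof}

\subsection{Performance Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w\doteq\Delta_RD_T$ and $h\doteq\beta w$. If $w=0$, all policies have the
same value. Otherwise, write
\[
Z=B+wU,\qquad
B\doteq d_TC_T+R_{\min}D_T,\qquad
U\doteq\frac{d_TG_T-R_{\min}D_T}{w}\in[0,1].
\]
Fix a policy $\pi$ and an initial augmented state. For every value $x$ of
$(S_T,C_T)$,
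\begin{equation}\label{eq:chain}
\E^\rho_x[e^{-hU}]
\overset{(a)}{\le}\E^\rho_x[\ell(U)]
\overset{(b)}{\le}\E^\pi_x[\ell(U)]
\overset{(c)}{\le}e^{h^2/8}\,\E^\pi_x[e^{-hU}].
\end{equation}
Here \textbf{(a)} and \textbf{(c)} are Lemma~\ref{lem:chord}, and \textbf{(b)}
holds because $\ell(U)$ is a decreasing affine function of $G_T$, whose mean
$\rho$ maximizes.

Multiply \eqref{eq:chain} by $e^{-\beta B}$, which depends only on $x$, and
average over the law of $(S_T,C_T)$ under $\pi$. Since the forecast $Z_T$ draws
its tail from $\rho$, the result is
$\E^\pi[e^{-\beta Z_T}]\le e^{h^2/8}\,\E^\pi[e^{-\beta Z}]$. Taking logarithms
and applying Lemma~\ref{lem:forecast}, we obtain
\[
K^\pi(Z)-\frac{h^2}{8\beta}\le K^\pi(Z_T)\le K^{\hat\pi}(Z_T)=K^{\hat\pi}(Z).
\]
Taking the supremum over $\pi$ gives
$0\le V^*-V^{\hat\pi}\le h^2/(8\beta)=\beta\Delta_R^2D_T^2/8$ at every initial
augmented state.
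\end{proof}

\subsection{Variations}\label{app:variations}

We keep the notation of Appendix~\ref{app:main} and omit the trivial case $w=0$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The map $u\mapsto\varphi_u(h)$ is strictly concave and vanishes at $u=0$ and
$u=1$. Its maximum is therefore at its critical point
$u^*=(1-e^{-h})^{-1}-h^{-1}\in(0,1)$, where it equals $\Phi(h)$. Thus step
\textbf{(c)} of \eqref{eq:chain} holds with $e^{\Phi(h)}$ in place of
$e^{h^2/8}$, and the rest of the proof is unchanged. By \eqref{eq:example}, the
example of Section~\ref{sec:example} with $p=u^*$ loses exactly $\Phi(h)/\beta$.
Finally, $\log\cosh(h/2)=\varphi_{1/2}(h)\le\Phi(h)\le h^2/8$, so
$\Phi(h)\sim h^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $m(x)\doteq\E^\rho_x[U]$, so that now $Z_T=B+w\,m(S_T,C_T)$. The optimality
of $\rho$ with Jensen's inequality, and Lemma~\ref{lem:chord}, give respectively
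\[
e^{-hm(x)}\le\E^\pi_x[e^{-hU}]
\qquad\text{and}\qquad
\E^\rho_x[e^{-hU}]\le\ell(m(x))\le e^{h^2/8}e^{-hm(x)}.
\]
Multiply both by $e^{-\beta B}$, and average the first under $\pi$ and the
second under $\hat\pi$. Together with Lemma~\ref{lem:forecast}, this yields
$K^\pi(Z)\le K^\pi(Z_T)\le K^{\hat\pi}(Z_T)\le K^{\hat\pi}(Z)+h^2/(8\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Given $x$, the chord $L(u)\doteq(1-u)f(B)+uf(B+w)$ is affine and non-decreasing,
and $L(u)\le f(B+wu)\le L(u)+\omega$ on $[0,1]$. Hence
\[
\E^\pi_x[f(Z)]-\omega\le\E^\pi_x[L(U)]\le\E^\rho_x[L(U)]\le\E^\rho_x[f(Z)].
\]
Averaging under $\pi$ and applying Lemma~\ref{lem:forecast} gives
\[
\E^\pi[f(Z)]-\omega\le\E^\pi[f(Z_T)]\le\E^{\hat\pi}[f(Z_T)]=\E^{\hat\pi}[f(Z)].
\]
For Mean-CVaR, $f$ equals its chord on $[b,b+w]$ unless $b=-\theta w$ for some
$\theta\in(0,1)$. In that case the gap is largest at the kink, where it equals
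$(1-\kappa)\tau^{-1}\theta(1-\theta)w$. The maximum over $\theta$ is attained at
$\theta=1/2$.
\end{proof}

\end{document}
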